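# Outvoted by One: Limits of the Reliable-Majority Condition for Signed-Trust Learning of Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

TriTrust-PBRL (TTP) learns a reward together with a signed trust for each expert, and tolerates noisy and reversed feedback when reliable experts are in the majority. We show that this robustness cannot be extended to even one strategic expert. We analyze the continuous-time limit of the full algorithm from its prescribed initialization. Rewards are linear and unconstrained in dimension $d\ge2$, and all other experts are reliable and share one loss. An expert who knows this loss and chooses its own trajectory pairs needs only $d+1$ fixed comparisons to drive the learned reward arbitrarily close to the reversed direction. For $d\ge3$ it can approach any direction. This holds for every crowd size, all learning rates, and every positive sampling share $\pi$ of that expert. The cause is TTP's confidence weighting, and the boundary is sharp. Among weights proportional to $|\text{trust}|^p$, the attack works for every $p>0$, whereas at $p=0$ any fixed dataset with bounded features causes limiting error $O(\sqrt\pi)$. If training uses only fresh labels, no $p\ge0$ is safe: one expert whose answers change over time can reverse the reward without choosing its queries, provided the queries cover all directions.

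## 1 Introduction

Preference-based reinforcement learning often collects comparisons from several experts of unequal quality. Hosseini et al. (2026) propose TriTrust-PBRL (TTP) for this setting. It multiplies each expert's predicted reward gap by a learned trust, which may be positive, zero, or negative. Since negating the reward and all trusts leaves the likelihood unchanged, the method must also choose an orientation. Hosseini et al. argue, and observe in experiments, that it chooses correctly from zero initialization when reliable experts outnumber adversarial ones.

Their adversaries reverse the intended preferences, either consistently or at random. An expert may instead want the learner to adopt some other reward. Ordinary Bradley–Terry training has a basic defense against this: with bounded features, a small share of the data has a small effect. It is natural to ask how large a majority gives TTP the same protection.

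In our setting, **no majority is large enough**. An expert who compares nearly identical trajectories appears to detect very small reward gaps, and so earns much higher trust than everyone else. Normalization then shrinks the trust of the reliable experts, and the confidence weights suppress them as if they were noise.

We work with unconstrained linear rewards, continuous-time training, and $K-1$ reliable experts with a common loss. The remaining expert knows the learning problem and supplies a share $\pi$ of the training samples. Our contributions are:

- a fixed dataset of $d+1$ comparisons that takes over TTP from its standard initialization, for every $K$ and $\pi$, and likewise for every weighting $|\text{trust}|^p$ with $p>0$ (Theorem 1);
- a guarantee that at $p=0$ no fixed dataset with bounded features and a small share can do this (Theorem 2); and
- a labeling strategy that reverses the reward for every $p\ge0$ when labels are fresh and the learner's queries cover all directions (Theorem 3).

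| Reward update | Fixed data, expert chooses pairs | Fresh labels, learner chooses pairs |
|---|---|---|
| No learned trust | error $O(\pi)$ | error $O(\pi)$ |
| Signed trust, $p=0$ | error $O(\sqrt\pi)$ | steerable for every $\pi>0$ |
| Signed trust, $p>0$ (TTP has $p=1$) | steerable for every $\pi>0$ | steerable for every $\pi>0$ |

Section 2 discusses earlier work, Section 3 gives the model and construction, and Section 4 states the results. The appendices contain complete proofs.

## 2 Related Work

Three lines of research are relevant: learning annotator reliability, poisoning preference data, and manipulating reputation. We know of no earlier proof that a number of bounded comparisons independent of the clean data size controls a learner with signed trust.

### 2.1 Learning Signed Reliability

Jin et al. (2020) fit item scores and signed annotator coefficients by alternating gradient descent. Shejole et al. (2026) develop an EM method for the same type of model and report robustness to spammers and adversarial workers. Their analyses assume that all annotators respond to one shared score vector. Hosseini et al. (2026) add a parametric reward, bounded and normalized trust, confidence weights, and stop-gradients. They prove identifiability under overlap and analyze the trust gradient at a fixed reward. We analyze the coupled dynamics of all these components when one expert lies outside the shared model.

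### 2.2 Poisoning Preference Data

Nika et al. (2025) bound the number of synthesized comparisons needed to teach a target policy to a learner without trust parameters. Their upper bounds for reward learning grow linearly with the clean data size. We use their assumption that the attacker can synthesize feature differences, although we need only short ones. Building a small dataset from a first-order optimality condition is standard in machine teaching (Liu and Zhu, 2016). The difficulty here is to make the learner favor that dataset over all other data.

Single-participant attacks are also known in distributed learning. They use unbounded gradients (Blanchard et al., 2017), or a personal model coupled quadratically to the shared one (Farhadkhani et al., 2022). In TTP every expert's gradient is bounded, and our attack works by making the other gradients smaller.

### 2.3 Manipulating Learned Reputation

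Earning a reputation in order to exploit it is an old idea; see Resnick and Sami (2007). Miao et al. (2018) and Fang et al. (2021) optimize attacks on reliability-weighted crowdsourcing and evaluate them empirically. Ghasemi and Crowley (2026) study evaluators who form a dishonest majority in some contexts. Theorem 3 turns the reputation idea into a control result for one expert against any crowd. Our proofs also adapt the balance identities of gradient flow (Du et al., 2018) and the classical separation of fast and slow variables.

## 3 Proposed Construction: Gaining Trust from Nearly Identical Pairs

### 3.1 Model and Objective

Let $R_\theta(\tau)=\langle\theta,\phi(\tau)\rangle$ with $\theta\in\mathbb R^d$ and $d\ge2$. A comparison consists of a feature difference $x=\phi(\tau_i)-\phi(\tau_j)$ with $\|x\|\le B$ and a label $y\in\{0,1\}$. Expert $k$ has a finite dataset or a distribution $D^{(k)}$. With $\sigma$ the logistic function, its loss and negative gradient are

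$$
\ell_k(z)=-\mathbb E_{D^{(k)}}\log\sigma\big((2y-1)\langle z,x\rangle\big),\qquad g_k=-\nabla\ell_k .
$$

Thus $\|g_k\|\le B$. From the raw trusts $\alpha_k$, define

$$
a_k=\tanh\alpha_k,\qquad \rho=\max_k|a_k|,\qquad q_k=\frac{a_k}{\rho},\qquad w_k=\frac{K|a_k|^p}{\sum_l|a_l|^p}.
$$

Here $q_k$ is the normalized trust. Full TTP has $p=1$. The choice $p=0$, meaning $w_k=1$, is the "+Tanh, +Max-norm" ablation of Hosseini et al.

TTP trains the reward on the weighted losses $w_k\ell_k(q_k\theta)$ with trust frozen. It trains trust on the unweighted losses with $\theta$ and $\rho$ frozen. If expert $k$ is sampled with probability $\pi_k$, the small-step limit is

$$
\theta'=\eta_R\sum_k\pi_kw_kq_k\,g_k(q_k\theta),\qquad
a_k'=\eta_\alpha\pi_k\frac{(1-a_k^2)^2}{\rho}\langle g_k(q_k\theta),\theta\rangle. \tag{1}
$$

The rates $\eta_R,\eta_\alpha>0$ are arbitrary. We use the prescribed initialization $\theta(0)=0$ and $a_k(0)=a_0\in(0,1)$. The optional cap on each trust step is inactive in this limit.

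**Assumption 1 (Reliable crowd).** Experts $2,\dots,K$, with $K\ge2$, have the same loss $\ell$. It has a positive definite Hessian and a minimizer $\theta^*\ne0$. Expert 1 has share $\pi_1=\pi\in(0,1)$, and the others divide $1-\pi$ equally.

This holds when the reliable experts label according to $\sigma(\langle\theta^*,x\rangle)$ under a common query distribution spanning $\mathbb R^d$. It also holds when they have copies of one finite dataset with a unique nonzero minimizer.

Write $g=-\nabla\ell$ and $g_0=g(0)$. Strict convexity gives $\langle g_0,\theta^*\rangle>0$. The reliable trusts solve the same scalar equation and therefore coincide. We write $a=a_1$, and $b=a_k$, $q=q_k$ for $k\ge2$.

### 3.2 Gradient Analysis of the Confidence Weights

A comparison of scales motivates the construction. Suppose expert 1 uses feature differences of length about $\delta$. Fitting its labels requires $\|\theta\|$ of order $1/\delta$, and its contribution to $\theta'$ has order $\pi\delta$.

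At this scale the reliable experts are fitted by a normalized trust of order $\delta$. Their contribution to $\theta'$ then has order $\delta^{p+1}$. When $p=0$, the factor $\delta$ cancels and the shares decide. When $p>0$, expert 1 prevails for small $\delta$.

The proof must show that training reaches this scale. For small $\delta$, the flow first comes close to the correct reward, and it cannot be analyzed as descent on the likelihood.

### 3.3 The Attack Dataset

Call a unit vector $v$ **admissible** if $-v$ is not a nonnegative combination of $\theta^*$ and $g_0$. Admissible directions come arbitrarily close to $-\theta^*/\|\theta^*\|$ for every $d\ge2$. They are dense in the sphere for $d\ge3$.

For admissible $v$, the convex hull of $\theta^*,g_0,v$ excludes zero. Hence some $m$ satisfies

$$
\langle m,\theta^*\rangle>0,\qquad\langle m,g_0\rangle>0,\qquad\langle m,v\rangle>0. \tag{2}
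$$

These conditions are open, so we may take $m$ not parallel to $v$. Let $s\in(0,1)$ solve $s\sigma(s)=\sigma(-1)$. After a positive rescaling,

$$
m=(1-s)v+(1-2\sigma(-1))\xi,\qquad 0\ne\xi\perp v .
$$

Set $x_0=-sv$ and $x_1=v+\xi$. Choose a basis $x_2,\dots,x_d$ of $v^\perp$ whose sum is $-2\sigma(-1)\xi$. The dataset is

$$
D_\delta=\{(\delta x_i,1):0\le i\le d\}.
$$

Its negative gradient is $g_1(z)=\delta G(\delta z)$, where

$$
G(u)=\frac1{d+1}\sum_{i=0}^d\sigma(-\langle u,x_i\rangle)x_i .
$$

Substitution gives the first two properties below. The third holds because the $x_i$ span $\mathbb R^d$.

$$
G(0)=\frac{m}{2(d+1)},\qquad G(v)=0,\qquad \nabla G\prec0. \tag{3}
$$

## 4 Capture, Weighting, and Robustness Limits

**Fixed data.** The first theorem shows that $D_\delta$ determines the learned reward.

**Theorem 1 (Capture by $d+1$ comparisons).** *Under Assumption 1, let $p>0$, let $v$ be admissible, and let $D^{(1)}=D_\delta$. There are constants $c,C,\delta_0>0$, depending on all parameters except $\delta$, such that for $0<\delta<\delta_0$ the flow (1) converges and*

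$$
\|\delta\theta(t)-v\|\le C\big(\delta^p+e^{-c\delta^2t}\big)\qquad\text{for all }t\ge0 .
$$

*In the limit, $q_1=1$ and $|q|\le C\delta$. If $\langle g_0,v\rangle\ne0$, the limiting $q$ has the sign of $\langle g_0,v\rangle$.*

Taking $v$ near $-\theta^*/\|\theta^*\|$ nearly reverses the reward and flips every reliable expert. A final majority vote on the orientation does not remove the vulnerability. Every $v$ with $\langle g_0,v\rangle>0$ is admissible, however small this inner product is, and it leaves all $K$ trusts positive.

The theorem allows $\pi=1/K$, where experts are sampled uniformly. It also allows $\pi=(d+1)/(N+d+1)$, where the attack is pooled with $N$ reliable comparisons satisfying Assumption 1.

**Corollary 1.** *Let $p>0$. Suppose reliable labels follow $\sigma(\langle\theta^*,x\rangle)$, with $\theta^*\ne0$ and a bounded query distribution $P$ spanning $\mathbb R^d$.*

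1. *If $P$ is rotation invariant, three comparisons give the conclusion of Theorem 1 for every unit $v\ne-\theta^*/\|\theta^*\|$, in every dimension $d\ge 2$.*
2. *Fix $K$, $\pi$, an admissible $v$, and a sufficiently small $\delta$. Give each reliable expert its own $n$ independent comparisons. With probability tending to one as $n\to\infty$, the flow converges and $\|\delta\theta(\infty)-v\|\le C\delta^p$.*

For continuous $P$, the second part has disjoint, singly labeled pairs, as in the experiments of Hosseini et al.

**Removing the confidence weights.** The condition $p>0$ cannot be weakened to $p\ge0$.

**Theorem 2 (Robustness at $p=0$).** *Under Assumption 1, let $p=0$. There are $c,C,\pi_0>0$, depending only on $\ell,B,\eta_R,\eta_\alpha,a_0$, with the following property. For every $K$, every $\pi\le\pi_0$, and every fixed $D^{(1)}$ with $\|x\|\le B$,*

$$
q(t)>0\quad\text{and}\quad\|q(t)\theta(t)-\theta^*\|\le C\big(\sqrt\pi+e^{-ct}\big)\qquad\text{for all }t\ge0 .
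$$

Thus, without confidence weights, a single expert needs a constant share of the samples to move the limiting reward by a constant angle.

**Changing labels.** Now let all experts receive queries from $P$, and let training use only fresh labels. At time $t$, expert 1 labels according to $\sigma(\langle\psi(t),x\rangle)$. It may choose $\psi(t)$ after seeing the learner's parameters. In (1), this gives

$$
g_1(z)=\mu(\psi(t))-\mu(z),\qquad \mu(z)=\mathbb E_P[\sigma(\langle z,x\rangle)x].
$$

**Theorem 3 (Steering without choosing queries).** *Under Assumption 1, let $p\ge0$. Suppose $P$ is bounded and gives positive mass to every nonempty open cone.*

1. *For every unit $v$ and $\varepsilon>0$, expert 1 can bring $\theta/\|\theta\|$ within $\varepsilon$ of $v$ in finite time.*
2. *Expert 1 can arrange that $\theta(t)\to-\beta\theta^*$, $\psi(t)\to-\beta\theta^*$, and $q(t)\to-1/\beta$ for some $\beta>1$.*

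In the limit of the second part, expert 1 is an ordinary anti-aligned expert. The model then fits all label probabilities exactly, but on the wrong branch. For $p=0$ or $p\ge1$, solutions of (1) are unique, so the expert can compute its schedule in advance and need not observe the learner.

**Remark 1 (No learned trust).** Ordinary training follows $\theta'=\eta_R((1-\pi)g(\theta)+\pi g_1)$. For small $\pi$ and any time-dependent $\|g_1\|\le B$, this gives $\ell(\theta)'\le-c\|g(\theta)\|^2+C\pi^2$. Strong convexity on the initial sublevel set then yields $\|\theta-\theta^*\|\le C(\pi+e^{-ct})$. So at small $\pi$, neither attack succeeds against the uniform baseline.

### 4.1 Limitations and Future Directions

These results do not contradict the experiments or the identifiability theorem of Hosseini et al., since our strategic expert lies outside their model. We analyze reward learning in continuous time, without a policy in the loop, and report no experiments.

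Both attacks make the reward parameter large. The proofs therefore do not cover bounded reward heads or weight decay. Theorem 1 needs training time of order $\delta^{-2}$, and we have not quantified how $\delta_0$ depends on $K$ and $\pi$. Theorem 3 does not cover replay of old labels, and Theorem 2 treats only one arbitrary expert. Guarantees for coalitions, and for methods that bound the ratios between trusts, remain open.

## 5 Conclusion

For unconstrained linear rewards, a reliable majority does not protect the TTP flow from one strategic expert. Any positive power of trust in the confidence weights lets $d+1$ fixed comparisons take over. Removing the weights restores a guarantee against one expert's fixed data, but leaves training on fresh labels open to steering. In both attacks every normalized trust stays in $[-1,1]$. What grows is the ratio between trusts, which normalization leaves unchanged.

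**Broader Impact Statement.** The constructions could inform attacks on preference collection. They also identify quantities worth monitoring: the reward scale, the ratios between trusts, and sources that submit nearly identical pairs.

## Appendix A: Trust Dynamics

**Conventions.** Write

$$
H=K-1,\quad r=\|\theta\|,\quad e=\theta/r,\quad z=q\theta,\quad \zeta_k=q_kr,\quad \Gamma_k=\langle g_k(\zeta_ke),e\rangle .
$$

We drop the index $k\ge2$ when the reliable losses coincide. Positive constants $c,C$ may depend on the fixed problem parameters, but not on $t$, $\delta$, or the large radius $R$ used below. Differential inequalities hold almost everywhere.

The vector field (1) is continuous where $\rho>0$, and $\|\theta'\|\le C$. A solution can therefore be continued while $\rho$ stays away from zero. The field is locally Lipschitz where all trusts are positive. For $0<p<1$, our statements hold for every solution.

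The loss $\ell$ has compact sublevel sets. On any compact set,

$$
c\|z-\theta^*\|^2\le\ell(z)-\ell(\theta^*)\le C\|g(z)\|^2. \tag{4}
$$

For unit $e$, let $\zeta^*(e)$ minimize $\zeta\mapsto\ell(\zeta e)$. It is smooth by the implicit function theorem, and it has the sign of $\langle g_0,e\rangle$. Put $M=1+\max_e|\zeta^*(e)|$, so that $M>\|\theta^*\|$.

**Balance identities.** Let $\lambda=K\eta_R/\eta_\alpha$ and $S=\sum_k|a_k|^p$. Combining the two equations in (1) gives

$$
S\langle\theta,\theta'\rangle=\lambda\sum_k\frac{|a_k|^pa_ka_k'}{(1-a_k^2)^2}. \tag{5}
$$

For $a>0$, define

$$
\chi(a,b)=\lambda H\int_0^{|b|}\frac{s^{p+1}\,ds}{(1-s^2)^2(a^p+Hs^p)},\qquad E=\frac{r^2}{2}-\chi(a,b).
$$

In $E'$ the terms containing $b'$ cancel. Since $\partial_a\chi\le0$,

$$
E'=\left(\frac{\lambda a^{p+1}}{(1-a^2)^2S}+|\partial_a\chi|\right)a'. \tag{6}
$$

So $E$ increases whenever the trust of expert 1 increases. We also use

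$$
J=\frac{\lambda_p}{1-a^2}-r^2,\qquad \lambda_p=\lambda\ \text{ for }p>0,\qquad\lambda_0=\lambda/K .
$$

**Dominant states.** Call a state *dominant* if

$$
a>0,\qquad r\ge R_0,\qquad J\ge-r^2/2,\qquad |\zeta_k|\le M\quad(k\ge2).
$$

Here $R_0\ge2M$ is a constant with $2\lambda_p/R_0^2\le3/4$. In a dominant state, $1-a^2\le2\lambda_p/r^2$ and $|q_k|\le1/2$ for $k\ge2$. Hence $\rho=a\ge1/2$.

Put $\omega=K\eta_R/(1+\sum_{k\ge2}|q_k|^p)$, which lies in $[\eta_R,K\eta_R]$. Then

$$
\theta'=\omega\Big[\pi g_1(\theta)+r^{-p-1}\sum_{k\ge2}\pi_k|\zeta_k|^p\zeta_k\,g_k(\zeta_ke)\Big], \tag{7}
$$

$$
\zeta_k'=\frac{\eta_\alpha\pi_k(1-a_k^2)^2}{a^2}\,r^2\Gamma_k+\zeta_k\Big(\frac{r'}r-\frac{a'}a\Big),\qquad |a'|\le Cr^{-4}|\langle g_1(\theta),\theta\rangle|. \tag{8}
$$

Moreover, $(\lambda_p/(1-a^2))'=2\lambda_p\eta_\alpha\pi\langle g_1(\theta),\theta\rangle$. The difference $\lambda_p\eta_\alpha-\omega$ is zero for $p=0$ and $O(r^{-p})$ for $p>0$. Subtracting $(r^2)'$ therefore gives

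$$
|J'|\le Cr^{-p}\Big(\mathbf 1_{p>0}|\langle g_1(\theta),\theta\rangle|+\sum_{k\ge2}|\Gamma_k|\Big). \tag{9}
$$

Equations (7)–(9) do not require identical reliable losses.

**Lemma 1 (Reliable trust tracks its best fit).** *Under Assumption 1, suppose the state is dominant and $r\ge R$ throughout $[t-1,t]$. Then $|\zeta(t)-\zeta^*(e(t))|\le C/R^2$.*

*Proof.* By the mean value theorem, $\Gamma=-h(\zeta-\zeta^*(e))$ with $c\le h\le C$. The other terms in (8), and the derivative of $\zeta^*(e)$, are bounded. Thus $|\zeta-\zeta^*|'\le-cR^2|\zeta-\zeta^*|+C$. Integrating over one unit of time gives the bound $2Me^{-cR^2}+C/R^2$. ∎

**Lemma 2 (Building trust).** *Under Assumption 1, let $g_1(\cdot)=\delta G(\delta\,\cdot)$, where $G$ is bounded and Lipschitz and $\langle G(0),\theta^*\rangle>0$. If $p=0$, suppose $G$ is constant. Let $U=\{\ell\le\ell(\theta^*)+\varepsilon_0\}$, with $\varepsilon_0>0$ so small that on $U$*

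$$
\|z\|<M,\qquad\langle G(0),z\rangle>0,\qquad\langle\theta^*,z\rangle>0,\qquad\langle g_0,z\rangle>0 .
$$

*There is a time $t_0$, independent of $\delta$, such that for all small $\delta$ some $t_1>t_0$ satisfies*

$$
t_1\le C\delta^{-1-1/(p+1)},\qquad r(t_1)\asymp\delta^{-1/(p+1)} .
$$

*All trusts are positive on $[0,t_1]$. On $[t_0,t_1]$ we have $z\in U$ and $J\ge-C$.*

*Proof.*

**Step 1: The crowd first learns the correct reward.** Set $\delta=0$. Then $a\equiv a_0$, and (6) gives $r^2/2=\chi(a_0,b)-\chi(a_0,a_0)$. By continuity $b\ge a_0$, strictly when $r>0$. Hence $q=1$ and $\theta'=\eta_R(1-\pi)w_2g(\theta)$ with $1\le w_2\le K$. It follows that $\theta\to\theta^*$.

Choose $t_0$ with $\theta(t_0)$ in the interior of $U$. By continuous dependence on $\delta$, for small $\delta$ all trusts are positive up to $t_0$. At $t_0$ we have $z\in\operatorname{int}U$, $q=1$, $a>a_0/2$, and $|E|\le C$.

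Let $L\ge1$ be a constant chosen in Step 3. Let $t_1\le\infty$ be the first time after $t_0$ at which $z\in\partial U$ or $q^{p+1}=L\delta$. The constants in Steps 2 and 3 do not depend on $L$.

**Step 2: The trust of expert 1 increases.** On $[t_0,t_1)$ we have $r\asymp1/q$, so $c\le r\le C\delta^{-1/(p+1)}$. Therefore $G(\delta q_1\theta)=G(0)+o(1)$ and

$$
\langle g_1(q_1\theta),\theta\rangle\asymp\delta r .
$$

Both $a$ and $E$ increase. In particular, $\chi(a,b)\le r^2/2+C$.

If $b\ge1/2$, then $q\ge1/2$, so $r$ and $\chi$ are bounded. Since $\chi\to\infty$ as $b\to1$, uniformly in $a$, we obtain $b\le1-c$ throughout. Thus $\chi$ and $|\partial_a\chi|$ are bounded.

Integrating (6) and using $\lambda a^p/S\le\lambda_p$ gives $2E\le\lambda_p/(1-a^2)+C$. Hence $J\ge-C$. It follows that $1-a^2\le C/r^2$ and

$$
0\le a'/a\le C\delta r^{-3}\le C\delta q .
$$

**Step 3: The crowd's fit stays in $U$.** Here $q=\min(1,b/a)$. Almost everywhere, either $q'=0$ or $q'=b'/a-qa'/a$. We also have $b'\langle g(z),\theta\rangle\ge0$ and $w_2\ge q^p$. Consequently,

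$$
\ell(z)'=-q\langle g(z),\theta'\rangle-q'\langle g(z),\theta\rangle
\le-q\|g(z)\|\big(cq^{p+1}\|g(z)\|-C\delta\big).
$$

Near $\partial U$, the norm $\|g\|$ is bounded below. Since $q^{p+1}\ge L\delta$, a large $L$ makes the right side negative there. So $z$ cannot reach $\partial U$.

**Step 4: The stage ends.** Equations (1) and (6) give $E'\ge c\delta r$. Since $r\ge c$ and $r^2\ge2E$, we have $E'\ge c\delta\sqrt{E+C}$ for a suitable $C$. But $E\le C\delta^{-2/(p+1)}$ before $t_1$. This proves the bound on $t_1$. At that time $q^{p+1}=L\delta$, which gives the size of $r(t_1)$. ∎

## Appendix B: Full Proof of Capture

Throughout, $p>0$, $G$ is the function in (3), and $u=\delta\theta$. We first treat the last stage of training. To obtain Corollary 1, we allow the reliable losses to differ.

**Lemma 3 (Capture).** *Fix $h>0$ and $0<\nu<1$. For $k\ge2$, suppose that $\nabla^2\ell_k\succeq hI$ on $\|z\|\le M$ and that $\langle g_k(z),z\rangle\le-h$ on $\|z\|=M$. Suppose that at time $t_2$*

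$$
a>0,\qquad\|u-v\|<1-\nu,\qquad|\zeta_k|<M\ \ (k\ge2),\qquad J>-\nu^2\delta^{-2}/4 .
$$

*For small $\delta$, the flow converges and every $\Gamma_k$, $k\ge 2$, tends to zero. For $t\ge t_2$ we have $q_1=1$, $|q_k|\le C\delta$ for $k\ge2$, and*

$$
\|u-v\|\le C\big(\delta^p+e^{-c\delta^2(t-t_2)}\big).
$$

*The constants and the threshold for $\delta$ are uniform over such losses with $\|x\|\le B$.*

*Proof.* Let a dot denote differentiation in $\tilde t=\delta^2(t-t_2)$. Work up to the first exit from the region

$$
\|u-v\|\le1-\nu,\qquad|\zeta_k|\le M,\qquad J\ge-\nu^2\delta^{-2}/2. \tag{10}
$$

Here $\nu/\delta\le r\le2/\delta$, so the state is dominant.

**Step 1: Rescaled equations.** Equation (7) becomes $\dot u=\omega F$, where

$$
F=\pi G(u)+\delta^p\|u\|^{-p-1}\sum_{k\ge2}\pi_k|\zeta_k|^p\zeta_k\,g_k(\zeta_ke).
$$

Put $\Delta=\sum_{k\ge2}|\Gamma_k|$. Taking the inner product of $F$ with $u$ gives

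$$
|\langle g_1(\theta),\theta\rangle|=|\langle G(u),u\rangle|\le C(\|F\|+\Delta). \tag{11}
$$

By (8),

$$
\dot\zeta_k=A_k\Gamma_k+O(\|F\|+\Delta),\qquad A_k\ge c\delta^{-4}. \tag{12}
$$

**Step 2: The first two boundaries repel.** On the ball in (10), $\nabla G\preceq-cI$. Thus $\langle G(u),u-v\rangle\le-c\|u-v\|^2$. As $F=\pi G+O(\delta^p)$, the flow points inward at $\|u-v\|=1-\nu$.

At $|\zeta_k|=M$ we have $\zeta_k\Gamma_k\le-h$. By (12), the flow points inward there as well.

**Step 3: Contraction.** The coefficient of $\delta^p$ in $F$ has bounded derivatives in $(u,\zeta_2,\dots,\zeta_K)$. Also $-C\le\partial\Gamma_k/\partial\zeta_k\le-h$. Using (12),

$$
\frac{d\|F\|}{d\tilde t}\le-c\|F\|+C\delta^p\Big(\|F\|+\sum_kA_k|\Gamma_k|\Big),\qquad
\frac{d|\Gamma_k|}{d\tilde t}\le-hA_k|\Gamma_k|+C(\|F\|+\Delta).
$$

Let $V=\|F\|+\delta^{p/2}\Delta$. For small $\delta$,

$$
\dot V\le-(c-C\delta^{p/2})\|F\|-\delta^{p/2}\sum_k\big((h-C\delta^{p/2})A_k-C\big)|\Gamma_k|\le-c'V .
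$$

Thus $V\le Ce^{-c'\tilde t}$.

**Step 4: The last boundary is not reached.** By (9) and (11), the total variation of $J$ is at most

$$
C\delta^{p-2}\int(\|F\|+\Delta)\,d\tilde t\le C\delta^{p/2-2}=o(\delta^{-2}).
$$

So (10) holds forever. The derivatives of $u$, $\zeta_k$, and $J$ are integrable, and hence the whole state converges. Finally, $\|u-v\|\le C\|G(u)\|\le C(\|F\|+\delta^p)$ and $|q_k|\le M/r$. ∎

**Proof of Theorem 1.**

**Step 1: Reaching dominance.** By (2) and (3), Lemma 2 applies. Put $Y=\langle\theta,\theta^*\rangle/\|\theta^*\|$ and $Y_1=Y(t_1)$. Since $z(t_1)\in U$ and $q(t_1)>0$,

$$
Y_1\asymp r(t_1)\asymp\delta^{-1/(p+1)} .
$$

As $\|\theta'\|\le C$, the state is dominant with $r\ge Y_1/2$ on $[t_1-1,t_1]$.

Let $t_2=t_1+\kappa\delta^{-2}$. We choose small constants $\kappa$ and then $\gamma$ so that, for small $\delta$, the following conditions persist until $t_2$:

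$$
\text{the state is dominant},\qquad Y\ge Y_1/2,\qquad\langle g_0,e\rangle\ge\gamma. \tag{13}
$$

For small $\gamma$, all the inequalities involved are strict at $t_1$.

**Step 2: The effective dynamics.** While (13) holds, $r^{-p-1}\le C\delta$. Hence $\|\theta'\|\le C\delta$ and $\|u\|\le C\kappa+o(1)$, with $C$ independent of $\kappa$ and $\gamma$. By (2), we can choose $\kappa$ so that

$$
\langle G(u),\theta^*\rangle\ge c,\qquad\langle G(u),g_0\rangle\ge c,\qquad\langle G(u),v-u\rangle\ge c. \tag{14}
$$

Lemma 1 gives $\zeta=\zeta^*(e)+o(1)$. In particular, $|\zeta|<M$ and $\Gamma=o(1)$. Equation (7) now reads

$$
\theta'=\omega\big[\pi\delta G(u)+(1-\pi)r^{-p-1}f(e)\big]+o(\delta),\qquad f(e)=|\zeta^*(e)|^p\zeta^*(e)\,g(\zeta^*(e)e).
$$

**Step 3: The conditions persist.** Under (13), $\zeta^*>0$. The definition of $\zeta^*$ and convexity give

$$
\langle g(\zeta^*e),\theta^*\rangle=\langle g(\zeta^*e),\theta^*-\zeta^*e\rangle\ge0 .
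$$

Thus $\langle f(e),\theta^*\rangle\ge0$, and (14) yields $Y'\ge c\delta$. Together with $\|\theta'\|\le C\delta$, this also gives $r\le CY$.

The function $f$ is continuous and vanishes where $\langle g_0,e\rangle=0$. On the boundary $\langle g_0,e\rangle=\gamma$, therefore,

$$
(\langle g_0,\theta\rangle-\gamma r)'\ge\delta\big(c-C\|f(e)\|-C\gamma-o(1)\big)>0
$$

for small $\gamma$.

Finally, (9) gives $|J'|\le Cr^{-p}(\delta r+o(1))$. Since $r^{-p}=o(1)$ and $r^{-p}\le C\delta r$, this is $o(\delta r)=o(YY')$. Hence

$$
J\ge-C-o(Y^2)>-r^2/2 .
$$

So (13) holds until $t_2$. All trusts stay positive until then, because $\zeta^*$ is bounded below on $\{\langle g_0,e\rangle\ge\gamma\}$.

**Step 4: Entering the capture region.** By (7) and (14),

$$
(\|u-v\|^2)'\le-c\delta^2+C\delta r^{-p-1}\le-c\delta^2+CY^{-p-1}Y'.
$$

The last term has integral at most $CY_1^{-p}=o(1)$. Since $u(t_1)=o(1)$, we get $\|u(t_2)-v\|^2\le1-c\kappa+o(1)$. Step 3 also gives $J(t_2)\ge-o(\delta^{-2})$.

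Because $M>\max|\zeta^*|$, the loss $\ell$ meets the hypotheses of Lemma 3 for some $h>0$. That lemma therefore applies at $t_2$ with a fixed $\nu>0$.

We have $t_2\le C\delta^{-2}$, and $u$ is bounded before $t_2$. Enlarging $C$ extends the estimate of Lemma 3 to the stated bound for all $t\ge0$. In the limit $\Gamma=0$, so $\zeta=\zeta^*(e)$. Since the limiting direction is $v+O(\delta^p)$, the claim about the sign of $q$ follows. ∎

**Proof of Corollary 1.** For the first part, rotation invariance makes $g_0$ a positive multiple of $\theta^*$. Choose a plane containing $\theta^*$ and $v$. Reflection symmetry shows that $g$ maps this plane into itself.

Carry out the construction inside the plane, which takes three comparisons. The orthogonal component satisfies $\|\theta_\perp'\|\le C\|\theta_\perp\|$ and so remains zero. Theorem 1 with $d=2$ now applies.

For the second part, the uniform law of large numbers gives $\ell_k\to\ell$ in $C^2$ on compact sets, in probability. Fix a small $\delta$. All trusts in the population solution are positive on $[0,t_2]$, so the vector field is Lipschitz near that trajectory. By Grönwall's inequality, the empirical state at $t_2$ converges in probability to the population state.

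With probability tending to one, the empirical state thus satisfies the strict inequalities of Lemma 3, and the empirical losses satisfy its hypotheses with $h/2$. The lemma gives the conclusion. ∎

## Appendix C: Robustness Without Confidence Weights

**Proof of Theorem 2.** In this proof, constants do not depend on $K$, $\pi\le1/2$, or $D^{(1)}$. Let $Q(s)=s^2/(1-s^2)$. For $p=0$, equation (5) integrates to

$$
\frac{\eta_\alpha}{\eta_R}r^2=Q(a)-Q(a_0)+H\big(Q(b)-Q(a_0)\big). \tag{15}
$$

Thus $\rho\ge a_0$, and the solution exists for all time. Define

$$
W=\pi\ell_1(q_1\theta)+(1-\pi)\big(\ell(z)-\ell(\theta^*)\big).
$$

Then $W(0)\le\log2$ and

$$
W'=-\frac{\|\theta'\|^2}{\eta_R}-\pi q_1'\langle g_1(q_1\theta),\theta\rangle-(1-\pi)q'\langle g(z),\theta\rangle. \tag{16}
$$

The last two terms have no fixed sign, because the normalizing denominator is frozen in the trust update. We control them in two overlapping regions.

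**Step 1: The region $|b|<a_0$.** Here (15) gives $|a|>a_0$ and $Q(a)\ge\eta_\alpha r^2/\eta_R$. Hence $q_1'=0$ and $q'=b'/|a|-qa'/a$. Set

$$
X=(1-\pi)\langle g(z),z\rangle,\qquad X_1=\pi\langle g_1(q_1\theta),q_1\theta\rangle,\qquad\Lambda=\frac{\eta_\alpha(1-a^2)^2}{a^2}.
$$

Then $a'/a=\Lambda X_1$, $\;X+X_1=\langle\theta,\theta'\rangle/\eta_R$, and $\Lambda r^2\le\eta_R$. The term containing $b'$ in (16) is nonpositive. Using $XX_1\le(X+X_1)^2/4$,

$$
W'\le-\frac{\|\theta'\|^2}{\eta_R}+\Lambda XX_1\le-\frac{3\|\theta'\|^2}{4\eta_R}\le0 .
$$

**Step 2: The region $b\ge a_0/2$, $W\le1$.** Here $z$ lies in a fixed compact set and $q\ge a_0/2$, so $r\le C$. Consequently $|a'|\le C\pi$, $|q_1'|\le C$, and $\ell_1(q_1\theta)\le C$.

Almost everywhere, either $q'=0$, or $|a|=\rho\ge a_0$ and $q'=b'/|a|-qa'/a$. Dropping the term containing $b'$ again, and then using (1) and (4),

$$
W'\le-\frac{\|\theta'\|^2}{\eta_R}+C\pi\le-c\|g(z)\|^2+C\pi\le-c'(W-C_1\pi).
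$$

**Step 3: Combining the regions.** Let $T\le\infty$ be the first time at which $b=a_0/2$. For small $\pi$, Step 2 gives $W\le e^{-c't}\log2+C_1\pi<1$ before $T$.

If $T<\infty$, then (15) gives $|a(T)|\ge a_0+c$. Since $|a'|\le C\pi$ before $T$, we have $T\ge c/\pi$. Hence $W(T)\le C_2\pi$ for some $C_2\ge C_1$.

After $T$, Steps 1 and 2 keep $W\le C_2\pi$ for as long as $b>0$. For small $\pi$, this bound keeps $z$ away from zero, so $b$ cannot vanish. Thus $q>0$ and $W\le C(\pi+e^{-c't})$ for all $t$. Inequality (4) completes the proof. ∎

## Appendix D: Steering with Fresh Labels

**Proof of Theorem 3.** We may assume $\varepsilon<1/4$. We choose a large radius $R$ and then a small $\delta$. Constants may depend on $\varepsilon$.

**Step 1: Building trust.** The Jacobian of $\mu$ is positive definite. Hence $\mu$ is a diffeomorphism onto an open set. By compactness, for small $\delta$ the equation

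$$
\mu(\psi)=\mu(q_1\theta)+\delta\theta^*
$$

has a solution whenever $r\le R$. Expert 1 uses this $\psi$, so that $g_1(q_1\theta)=\delta\theta^*$.

Apply Lemma 2 with $G\equiv\theta^*$, and stop at the first time $T$ at which $r=R$. For large $R$ and then small $\delta$, we have $t_0+1<T<t_1$. On $[T-1,T]$ the state is dominant, with $r\ge R-C$ and $J\ge-C$.

**Step 2: One turn.** Suppose the current reward has norm $r_0\ge1$, and let $\hat e$ be a unit vector with $\|e-\hat e\|<1/2$. Expert 1 holds $\psi=r_0\hat e$ until $\|e-\hat e\|\le\varepsilon$. Initially $\|\theta-\psi\|<r_0/2$.

Consider $\theta=r_0u$ with $\|u-\hat e\|\le1/2$ and $\|e-\hat e\|\ge\varepsilon$. Put

$$
s(x)=\max\big\{0,\min(\langle u,x\rangle,-\langle\hat e,x\rangle)\big\}.
$$

The expression $(\sigma(\langle\theta,x\rangle)-\sigma(\langle\psi,x\rangle))\langle\theta-\psi,x\rangle$ is nonnegative everywhere. Bounding it below where $s>0$ gives

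$$
\langle\mu(\theta)-\mu(\psi),\theta-\psi\rangle\ge r_0\,\mathbb E_P\big[(\sigma(s(x))-\tfrac12)s(x)\big]\ge cr_0 .
$$

For the last inequality, $\{s>0\}$ is an open cone containing $e-\hat e$, so the expectation is positive. It is also continuous on the compact set of permitted pairs $(u,\hat e)$.

While the state is dominant, (7) now gives $(\|\theta-\psi\|^2)'\le-cr_0+C$. For large $r_0$, the turn therefore takes time at most $Cr_0$, and $r$ stays in $[r_0/2,3r_0/2]$. By (9), $J$ changes by $o(r_0^2)$ during the turn.

**Step 3: Reaching any direction.** Join $e(T)$ to $v$ by at most 13 steps of length at most $1/4$ on the unit sphere. Make one turn toward each successive point.

As long as the state is dominant, Step 2 gives $r\asymp R$ and $J\ge-C-o(R^2)$. Lemma 1 gives $|\zeta|<M$. For large $R$, none of the inequalities defining dominance can therefore fail. All the turns are completed, which proves the first part.

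**Step 4: Making the reversal permanent.** Take $v=-\theta^*/\|\theta^*\|$, for which $\zeta^*(v)=-\|\theta^*\|$. For small $\varepsilon$ and large $R$, Lemma 1 gives $z\in U$ and $q<0$ at the end of the last turn.

From then on, expert 1 uses $\psi=q_1\theta$. Its gradient vanishes, so $a$ is constant. By (6), $E$ is constant too. While $|q|\le1/2$, the function $\chi$ is bounded, and hence $r^2$ changes by at most $C$. During this time $q'=b'/a$, and

$$
\ell(z)'=-q\langle g(z),\theta'\rangle-q'\langle g(z),\theta\rangle\le-c|q|^{p+2}\|g(z)\|^2 .
$$

Thus $z$ remains in $U$ and $|q|=\|z\|/r\asymp1/R$. In particular, $-1/2<q<0$ for all later times.

By (4), $z\to\theta^*$ exponentially. Hence $\theta'$ is integrable and $\theta$ converges. Since $q\theta\to\theta^*$ with $q<0$, the limit is $-\beta\theta^*$ for some $\beta\asymp R$, and $q\to-1/\beta$. Finally $q_1=1$, so $\psi$ has the same limit as $\theta$. ∎
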